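# Adam Performs Independent Component Analysis: An Implicit Bias That No Sharpness Measure Can See

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a manifold of minimizers, an optimizer is usually described by the sharpness that it reduces. For Adam, Li, Wen and Lyu identified this sharpness as $\operatorname{tr}(\operatorname{Diag}(H)^{1/2})$, under label noise and with $1-\beta_2$ much smaller than the learning rate. We prove that in the opposite regime Adam can extract information that the loss does not contain. Many objectives in representation learning determine the features only up to a rotation. For a linear layer with high-dimensional inputs in a generic basis, we show that Adam moves along these rotations by following the gradient of a fourth-order contrast from independent component analysis (ICA). For exchangeable, sign-symmetric latent sources this holds for any smooth invariant objective whose minimizers are nondegenerate rotations of the sources, and the objective enters through a single coefficient. When the coefficient is positive, Adam started at almost any minimizer ends with one neuron per source. It therefore recovers sparse sources from a contrastive loss, even under nonlinear mixing, and binary or uniform sources from a regularized linear autoencoder. In the contrastive problem, SGD, Shampoo, Muon and every rule based on the loss function provably fail. The results hold for every batch size when $\eta\ll1-\beta_2\ll1$, and for all fixed $\beta_1,\beta_2$ when the batch is large and the learning rate $\eta$ is small.

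## 1 Introduction

When a training loss has many minimizers, the optimizer decides which one is returned. One successful approach to this decision follows the iterates after they reach a manifold of minimizers. Under label noise, SGD drifts along the manifold and reduces the trace of the Hessian $H$ (Blanc et al., 2020; Damian et al., 2021; Li, Wang and Arora, 2022).

Li, Wen and Lyu (2025) asked how the choice made by Adam differs. For $1-\beta_2=\Theta(\eta^2)$ they obtained the regularizer $\operatorname{tr}(\operatorname{Diag}(H)^{1/2})$. Zhang et al. (2026) extended this to $1-\beta_2=\Theta(\eta^\alpha)$ with $1<\alpha<2$. At $\alpha=1$ they found an extra drift, caused by third moments of the gradient noise. A common choice such as $\beta_2=0.95$, $\eta=3\cdot10^{-4}$ has $1-\beta_2\gg\eta$. *Which solutions does Adam prefer once the extra drift takes over?*

We answer this for minimizer manifolds that are generated by rotating the features. Autoencoders and contrastive losses are unchanged by such a rotation. Even when their minimizers span the true latent sources, each neuron may be an arbitrary mixture of them. Sharpness cannot resolve the ambiguity, because data with different sources can have exactly the same loss function. We prove that Adam can resolve it.

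**Our Contributions.**

1. In Section 4, we identify the implicit regularizer of Adam on the orbit $\{QW_*:Q\in O(k)\}$ as the ICA contrast $\sum_{i,j}\gamma_jQ_{ij}^4$. If the coefficients $\gamma_j$ are positive, almost every trajectory converges to a signed permutation. If they are negative, every neuron ends up spread over many sources.
2. In Section 5, we show that this regularizer is universal for exchangeable, sign-symmetric sources. For the spectral contrastive loss we compute its coefficient and prove that Adam recovers sparse sources. Rotation-equivariant optimizers cannot do so, and neither can the minimizer of any sharpness measure.
3. In Section 6, we prove that a linear autoencoder trained by Adam with an $\ell_2$ penalty separates independent sources of negative kurtosis. The same model entangles sources of positive kurtosis.

## 2 Related Work

**Implicit Bias Near the Minimizer Manifold.** The method of projecting onto the manifold goes back to Katzenberger (1991). The closest works are Li, Wen and Lyu (2025) and Zhang et al. (2026). The third-moment drift in our Theorem 4.1 is the one that the latter paper found at $\alpha=1$. Dereich and Jentzen (2024) introduced the mean vector field of Adam. Dereich et al. (2025) showed that asymmetric noise displaces its zeros from the minimizer. We use Theorem 4.1 as a tool and include a proof for the regimes that we need. The new results concern what the drift optimizes and where it ends.

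**Adam and the Choice of Basis.** Experiments link Adam to privileged coordinates in Transformers (Elhage et al., 2023; He et al., 2024). Singh (2026) shows that Adam breaks the rotation symmetry of factored models, whereas gradient descent, Shampoo and Muon respect it. Appendix K.3 of arXiv:2612.39595 reports that Adam recovered super-Gaussian sources with a model that should not identify them. It suggests the resemblance to sign descent as the reason. Our objectives differ from the one used there. To our knowledge, ours are the first theorems showing source recovery through the implicit bias of Adam.

**Identifiability.** Linear autoencoders identify only a subspace (Baldi and Hornik, 1989). Contrastive losses built on inner products leave a rotation free (HaoChen et al., 2021; Zimmermann et al., 2021). The standard remedy is a coordinatewise nonlinearity in the objective or the learning rule (Bell and Sejnowski, 1995; Oja, 1997; Hyvärinen and Morioka, 2017). Our results show that the denominator of Adam already supplies one.

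**Fourth-Order Contrasts.** These are classical in ICA (Comon, 1994). Delfosse and Loubaton (1995) excluded spurious maxima when one source is extracted at a time. Zhai et al. (2020) conjectured the same for $\sum Q_{ij}^4$ on the full orthogonal group. Lemma C.1 proves a weighted version. We recall that the equal-weight case was recently treated by a rank-two perturbation at a largest entry. We have no reference at hand, and claim no priority for that case or that device.

## 3 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The inner product is $x\cdot y$. Other products, powers and scalar functions of vectors act entrywise. The rows of $Q\in O(k)$ are $q_1,\dots,q_k$, viewed as column vectors. The set of signed permutation matrices is $\mathcal P$. "Almost every" refers to Haar measure.

**Loss Functions.** The loss on a sample $\xi$ is $\ell(\theta;\xi)$, and $\mathcal L=\mathbb E\ell$. For each coordinate $j$, put
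$$\sigma_j^2(\theta)=\mathbb E(\partial_j\ell)^2,\qquad \tau_j(\theta)=\mathbb E(\partial_j\ell)^3 .$$

**Assumption 3.1.** The function $\ell(\cdot;\xi)$ is smooth. On compact sets, it and each of its derivatives are bounded uniformly in $\xi$.

**Assumption 3.2.** $\Gamma$ is a compact smooth manifold of local minimizers with common value $\mathcal L^*$. At each $\zeta\in\Gamma$, the kernel of $\nabla^2\mathcal L$ is $T_\zeta\Gamma$.

**Adam.** Let $g_n$ be the average of $B$ fresh independent sample gradients at $\theta_n$. Let $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\epsilon>0$. Starting from $m_0=v_0=0$, Adam (Kingma and Ba, 2015) iterates
$$m_{n+1}=\beta_1m_n+(1-\beta_1)g_n,\quad v_{n+1}=\beta_2v_n+(1-\beta_2)g_n^2,\quad \theta_{n+1}=\theta_n-\eta\frac{m_{n+1}}{\sqrt{v_{n+1}}+\epsilon}.$$
Like Li, Wen and Lyu, we omit bias correction.

**Two Regimes.** Each regime has its own unit $h$ of slow time.

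- **Regime I.** $B$, $\beta_1$ and $\epsilon$ are fixed, while $b:=1-\beta_2\to0$ and $\eta/b\to0$. Here $h=\eta b$.
- **Regime II.** $\beta_1$, $\beta_2$ and $\epsilon_0:=\epsilon\sqrt B$ are fixed. First $\eta\to0$, and then $B\to\infty$. Here $h=\eta/\sqrt B$.

The scaling of $\epsilon$ in Regime II keeps it proportional to the gradient noise. We write $\lim_{\rm reg}$ for the limit in either regime.

**Rotation-Invariant Problems.** Fix $k\ge2$. We consider a sequence of problems with parameter $W\in\mathbb R^{k\times d}$ and $d\to\infty$.

**Assumption 3.3.** We have $\ell(QW;\xi)=\ell(W;\xi)$ for all $Q\in O(k)$. Assumptions 3.1 and 3.2 hold for an orbit $\Gamma=\{QW_*:Q\in O(k)\}$. Define
$$G=\nabla\ell(W_*;\xi),\qquad P=GG^\top/d,\qquad R=GW_*^\top .$$
There are $C,\nu>0$ and $K\succ0$, independent of $d$, such that
$$|G|^2\le Cd,\qquad \|\mathbb E\,G^\top G\|\le C,\qquad W_*W_*^\top\to K,\qquad \mathbb EP\to\nu I .$$

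**Generic Basis.** Adam depends on the coordinates of the input space. Under Assumption 3.3, we draw a Haar-random orthonormal basis $u_1,\dots,u_d$ of $\mathbb R^d$ once and run Adam on the coordinates $(Wu_p)_i$. For a layer $x\mapsto Wx$, this is ordinary Adam on randomly rotated inputs. The basis carries no information about the sources.

## 4 Theoretical Analysis of Adam

### 4.1 The Slow ODE

**Theorem 4.1.** In each regime there are smooth positive functions $a,c$ on $(0,\infty)$, depending only on the fixed hyperparameters, with the following property. Let Assumptions 3.1 and 3.2 hold, and let every $\sigma_j^2$ be positive on $\Gamma$. For $\theta_0\in\Gamma$, define $\zeta(t)\in\Gamma$ by $\zeta(0)=\theta_0$ and
$$\sum_j\frac{\dot\zeta_jY_j}{a(\sigma_j^2)}=\sum_j\frac{c(\sigma_j^2)}{a(\sigma_j^2)}\,\tau_jY_j\qquad\text{for all }Y\in T_\zeta\Gamma. \tag{1}$$
Then for all $T,\delta>0$,
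$$\lim_{\rm reg}\ \mathbb P\Big(\max_{nh\le T}|\theta_n-\zeta(nh)|>\delta\Big)=0 .$$

In Regime II the inner limit is understood as a limit superior. The proof is in Appendix A. In Regime I the motion takes $1/(\eta b)$ steps, far fewer than the $\eta^{-2}$ steps of sharpness reduction.

### 4.2 The Implicit Regularizer Is an ICA Contrast

In general, (1) is not a gradient flow. On a rotation orbit in high dimension, it is governed by one cubic map on $\mathbb R^k$.

**Definition 4.1.** A problem satisfying Assumption 3.3 has *cubic coefficients* $\gamma\in\mathbb R^k$ if, for some $\gamma_0\in\mathbb R$ and all $q\in\mathbb R^k$,
$$\mathcal C(q):=\lim_{d\to\infty}\mathbb E\big[(q^\top Pq)\,R^\top q\big]=(\gamma_jq_j^3)_{j\le k}+\gamma_0|q|^2q .$$

Sections 5 and 6 verify this form for concrete objectives. We can now state the main theorem.

**Theorem 4.2.** Let Assumption 3.3 hold with cubic coefficients $\gamma$. Define
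$$f(Q)=\sum_{i,j}\gamma_jQ_{ij}^4,\qquad \dot Q=\tfrac34\,c(\nu)\operatorname{grad}f(Q),\qquad Q(0)=Q_0, \tag{2}$$
where the gradient on $O(k)$ is taken in the metric $\langle X,Y\rangle=\operatorname{tr}(XKY^\top)$.

1. For every $Q_0$ and all $T,\delta>0$, Adam started at $W_0=Q_0W_*$ satisfies, in either regime,
$$\lim_{d\to\infty}\ \limsup_{\rm reg}\ \mathbb P\Big(\max_{nh\le T}|W_n-Q(nh)W_*|>\delta\Big)=0 .$$
The probability is over the basis and the samples.
2. If all $\gamma_j>0$, then $Q(t)$ converges to a signed permutation for almost every $Q_0$.
3. If all $\gamma_j<0$, then for almost every $Q_0$, $Q(t)$ converges to a matrix $Q$ with
$$\sum_jQ_{ij}^4\le\frac6{k+4}\cdot\frac{\max_j|\gamma_j|}{\min_j|\gamma_j|}\qquad\text{for every }i .$$

In our applications, $W_*x$ is a fixed multiple of the source vector. We say that Adam **recovers the sources** when conclusions 1 and 2 hold. After $T/h$ steps, each neuron then reads out a different source to any prescribed accuracy. The time $T$ depends on $Q_0$ and on the accuracy, but not on $d$.

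### 4.3 Interpretation

**Adam Reweights Samples Neuron by Neuron.** A large gradient enters its own denominator and is discounted. In a generic basis, the discount for row $i$ is governed by the squared norm of that row of the gradient, which is $d\,q_i^\top Pq_i$. Different neurons therefore discount different samples. The equations of a nonlinear Hebbian rule such as that of Oja (1997) have a similar structure.

**A Simple Way to Reverse the Bias.** Let $\psi(v)=1/(\sqrt v+\epsilon)$ and fix $\vartheta\in\mathbb R$. Keep the update of $v$, and replace the other two by
$$m_{n+1}=\beta_1m_n+(1-\beta_1)\,\psi(v_n)^{1-\vartheta}\psi(v_{n+1})^{\vartheta}g_n,\qquad\theta_{n+1}=\theta_n-\eta m_{n+1}. \tag{3}$$
The choice $\vartheta=0$ uses the delayed normalization of Taniguchi et al. (2024).

**Corollary 4.3.** In Regime I, the method (3) follows (1) and (2) with $c$ replaced by $\vartheta c$. In particular, if all $\gamma_j<0$, the choice $\vartheta=-1$ recovers the sources.

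### 4.4 Technical Difficulties and Proof Insights

The right side of (1) involves the full third-moment tensor of a high-dimensional gradient. We assume no independence among the input coordinates. Instead, we average over the basis, which leaves only one contraction of the tensor (Appendix B).

All $k$ neurons also move at once, so the one-source analysis of ICA does not apply. At a critical point outside $\mathcal P$, we turn one neuron toward one source and let the others adjust by the same plane rotation. For the pair that maximizes $\gamma_jQ_{ij}^2$ among entries with $0<Q_{ij}^2<1$, the second variation is positive (Appendix C).

## 5 Adam's Provable Identifiability Benefit

### 5.1 One Regularizer for All Invariant Objectives

**Assumption 5.1.** A sample consists of views $x_1,\dots,x_r\in\mathbb R^d$, with $r$ fixed. They satisfy
$$|x_l|^2\le Cd,\qquad\|\mathbb E\,x_lx_l^\top\|\le C,\qquad \frac{x_l\cdot x_{l'}}d\to\mathbf 1\{l=l'\}\ \text{ in probability}.$$
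The sources are $s_l=Ax_l$ for an unknown $A\in\mathbb R^{k\times d}$, and $AA^\top$ has a positive definite limit. The law of $(s_1,\dots,s_r)$ has bounded support and does not depend on $d$.

Thus the sources must be linearly decodable from the features $x_l$. The features themselves may depend on the sources nonlinearly.

**Theorem 5.1.** Let Assumption 5.1 hold. Suppose that the law of $(s_1,\dots,s_r)$ is unchanged when one signed permutation is applied to all the $s_l$. Let
$$\ell=\Psi(Wx_1,\dots,Wx_r),$$
where $\Psi$ is smooth and invariant under a common orthogonal transformation of its arguments. Suppose that Assumption 3.2 holds for the orbit of $W_*=\varsigma A$, for a fixed $\varsigma>0$. Suppose also that $\nabla\Psi(\varsigma s_1,\dots,\varsigma s_r)$ is not almost surely zero.

Then Assumption 3.3 holds with cubic coefficients $\gamma_1=\dots=\gamma_k=:\gamma$. Adam recovers the sources if $\gamma>0$. If $\gamma<0$, the method (3) with $\vartheta=-1$ recovers them in Regime I.

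The proofs for this section and the next are in Appendix D.

### 5.2 Example: Contrastive Learning

**Setting.** A positive pair of source vectors $(s_1,s_2)$ has $k$ i.i.d. coordinate pairs. Each coordinate pair $(\mathsf s,\mathsf s')$ is bounded, exchangeable and invariant under a joint sign change, with $\mathbb E\mathsf s^2=1$. Write $\mu_i=\mathbb E\mathsf s^i$, and let $\kappa=\mu_4-3$ be the excess kurtosis.

We assume that $\mathsf s$ is the slowest mode of the pair. That is, $\mathbb E[\mathsf s'\mid\mathsf s]=\rho\,\mathsf s$ with $0<\rho<1$, and this conditional expectation operator has norm $\rho'<\rho$ on the functions orthogonal to $1$ and $\mathsf s$.

Let $s_3,s_4$ be independent copies of $s_1$. The views are $x_l=F_d(s_l,\chi_l)$, where the nuisance variables $\chi_l$ are i.i.d. and independent of the sources. The map $F_d$ is arbitrary, subject to Assumption 5.1, $\mathbb Ex_l=0$ and $\Sigma:=\mathbb Ex_lx_l^\top\succ0$. We use the spectral contrastive loss of HaoChen et al. (2021):
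$$\ell=-z_1\cdot z_2+\tfrac12(z_3\cdot z_4)^2,\qquad z_l=Wx_l .$$

**Theorem 5.2.** The global minimizers of $\mathcal L$ are the rotations of $W_*=\sqrt\rho\,A$. Theorem 5.1 applies, with
$$\gamma=4\rho^5\Big[3\big(\mu_6-15+(k-7)\kappa\big)+\kappa(\mu_6-3\mu_4)\Big]-4\rho^3\kappa. \tag{4}$$
In particular, Adam recovers the sources whenever $\kappa>0$ and $k\ge1+6/\kappa+1/(3\rho^2)$.

For a concrete source, take a sparse feature with values in $\{0,\pm\mathsf p^{-1/2}\}$ that is active with probability $\mathsf p<1/3$. Let $\rho\in[\mathsf p,1)$. Between views, an active feature switches off with probability $1-\rho$. An inactive feature switches on, with a random sign, with probability $(1-\rho)\mathsf p/(1-\mathsf p)$. Then $\kappa=1/\mathsf p-3$ and $\rho'=(\rho-\mathsf p)/(1-\mathsf p)$.

The following two mixing maps are admissible.

- **Linear mixing.** Let $x=\mathsf M(s,\chi)$, with $\chi$ uniform on $\{\pm1\}^{d-k}$. The matrix $\mathsf M$ has bounded condition number and $|\mathsf M|^2=d$. Pass to a subsequence along which $AA^\top$ converges.
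- **Arbitrary scrambling.** Let $\mathsf p$ be rational. Take $d+1$ equally likely tokens, each labeled by a source vector with the correct frequencies. A view is a uniform token with the given label. Encode the tokens, in any order, by the vertices of a regular simplex of radius $\sqrt d$. Then $\Sigma=I$, and every centered function of the token is linear in $x$. Distinct tokens have inner product $-1$, so Assumption 5.1 holds with $AA^\top=I$.

### 5.3 Neither Equivariance Nor Sharpness Can Do This

**Proposition 5.3.** Assume the setting of Theorem 5.2 with $\gamma>0$. Call $\hat W$ *$\delta$-successful* if $|\hat W-JW_*|\le\delta$ for some $J\in\mathcal P$. There is a constant $C$, independent of $d$ and $\delta$, with the following properties.

1. If the law of $\hat W$ is invariant under left multiplication by $O(k)$, then $\hat W$ is $\delta$-successful with probability at most $C\delta$.
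2. There are admissible data distributions indexed by $O\in O(k)$ that have the same loss function $\mathcal L$, and whose targets are $O^\top W_*$. From the common start $W_*$, Adam recovers the sources for almost every $O$. For Haar-random $O$, any randomized function of $\mathcal L$ and the basis is $\delta$-successful with probability at most $C\delta$.

Part 1 covers every iterate of a rotation-equivariant optimizer, such as SGD with momentum, Shampoo or Muon. The start may be a Haar-random minimizer or have i.i.d. centered Gaussian entries. Part 2 covers the minimizers of $\operatorname{tr}H$, of $\operatorname{tr}(\operatorname{Diag}(H)^{1/2})$, and of every other quantity computed from $\mathcal L$.

**Takeaway.** Adam can identify a representation that its objective cannot. No theory based on the loss landscape alone predicts its limit.

## 6 Linear Autoencoders: Adam Separates Some Sources and Entangles Others

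### 6.1 Problem Setup

Let Assumption 5.1 hold with one view $x$ and $A=U^\top/\sqrt\lambda$. Here $\lambda>0$ is fixed and $U$ has orthonormal columns. The matrix $\Sigma=\mathbb Exx^\top$ satisfies $\Sigma U=\lambda U$, and its other eigenvalues are smaller than $\lambda$.

The coordinates of $s=Ax$ are independent and centered, with excess kurtoses $\kappa_1,\dots,\kappa_k$. They need not be symmetric or identically distributed. The loss is
$$\ell=\tfrac12|x-W^\top Wx|^2+\tfrac\omega2|W|^2,\qquad0<|\omega|<2\lambda .$$
The penalty is part of the gradient that Adam receives. A negative $\omega$ rewards large weights, as the Jacobian term of a likelihood does.

### 6.2 Results

**Theorem 6.1.** Let $\varsigma^2=1-\omega/(2\lambda)$ and $W_*=\varsigma U^\top$. Assumption 3.3 holds with $\nu=\lambda\varsigma^2(2-\varsigma^2)^2$, and the cubic coefficients are
$$\gamma_j=-\omega\,\varsigma^2\nu\,\kappa_j .$$
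If $\omega\kappa_j<0$ for all $j$, Adam recovers the sources. If $\omega\kappa_j>0$ for all $j$, part 3 of Theorem 4.2 applies.

**Takeaway.** With an ordinary $\ell_2$ penalty, a linear autoencoder trained by Adam separates uniform or balanced binary factors. For sparse factors of equal kurtosis, it spreads every neuron over an effective number $1/\sum_jQ_{ij}^4\ge(k+4)/6$ of them. This happens even from starting points arbitrarily close to perfect separation.

## 7 Conclusions

When the second-moment estimate adapts faster than the parameters move, the skewness of the gradient noise becomes the leading implicit bias of Adam. On the rotation orbits studied here, that bias is gradient flow on an ICA contrast. With the right sign, it recovers every latent source from almost every minimizer.

The results have several limits. They concern one trained linear layer, on fixed features in a generic basis. They start on the minimizer manifold, so they do not describe where a run of Adam from scratch first lands. They are asymptotic with $k$ fixed, and we give no quantitative thresholds for the hyperparameters. The main open problems are to treat a jointly trained nonlinear encoder and to allow more sources than neurons.

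## A Proof of the Slow ODE

Multiplying $\ell$ by a cutoff that equals $1$ near $\Gamma$, we may assume that each derivative is globally bounded. This is harmless, since the conclusion places the iterates near $\Gamma$. Constants in this appendix may depend on the problem, on $T$ and on the fixed hyperparameters.

On $\Gamma$, put $S=\operatorname{Diag}(a(\sigma^2))$ and $\Xi=c(\sigma^2)\tau$. We extend both smoothly off $\Gamma$ below. Let $\Pi_\zeta$ be the projection onto $T_\zeta\Gamma$ along $S(T_\zeta\Gamma)^\perp$. Then (1) reads $\dot\zeta=\Pi_\zeta\Xi(\zeta)$.

The tubular neighborhood theorem, applied to the bundle $S(T\Gamma)^\perp$, gives a smooth retraction $\Phi$ onto $\Gamma$ with $\partial\Phi=\Pi$ on $\Gamma$. The range of the Hessian on $\Gamma$ is $(T\Gamma)^\perp$. Hence, on a small neighborhood $\mathcal U$ of $\Gamma$,
$$\mathcal L-\mathcal L^*\asymp|\nabla\mathcal L|^2\asymp|\theta-\Phi(\theta)|^2,\qquad\partial\Phi\,S\nabla\mathcal L=O(|\nabla\mathcal L|^2). \tag{5}$$

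### A.1 Regime I

Let $\psi(v)=1/(\sqrt v+\epsilon)$, and set
$$a(y)=\psi(y/B),\qquad c(y)=-\psi'(y/B)/B^2 .$$
For the batch gradient $g$ at $\theta$, put $\bar v(\theta)=\mathbb Eg^2$. On $\Gamma$ we have $\bar v=\sigma^2/B$ and $\mathbb Eg^3=\tau/B^2$. We may therefore take $S=\operatorname{Diag}\psi(\bar v)$ and $\Xi=-\psi'(\bar v)\mathbb Eg^3$. Shrink $\mathcal U$ so that every coordinate of $\bar v$ is at least some $v_{\min}>0$ there. Assume $\eta\le b$, and write $\mathbb E_n$ for expectation given the samples before step $n$.

**Removing the momentum.** Let $\tilde\beta=\beta_1/(1-\beta_1)$, $\psi_n=\psi(v_n)$ and $y_n=\theta_n-\eta\tilde\beta\psi_nm_n$. Then $y_n-\theta_n=O(\eta)$, and
$$y_{n+1}-y_n=-\eta\psi_ng_n+\eta r_n,\qquad r_n=-(\psi_{n+1}-\psi_n)(g_n+\tilde\beta m_n).$$
The coordinates of $\psi_n$ lie between two positive constants. Also $|r_n|\le C\sqrt b$, because $\psi$ is $\tfrac12$-Hölder.

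Let $N$ be the first $n$ at which $nh\ge T$ or $y_n$ leaves a fixed neighborhood of $\Gamma$ with compact closure in $\mathcal U$. Thus $N\le C/(\eta b)$. For $n\le N$, put
$$e_n=v_n-\bar v(y_n),\qquad D_n=|\nabla\mathcal L(y_n)| .$$
If $|e_n|\le v_{\min}/2$, Taylor's formula gives
$$r_n=-b\,\psi'(v_n)(g_n^2-v_n)(g_n+\tilde\beta m_n)+O(b^2).$$
Here $\mathbb E_n(g_n^2-v_n)=-e_n+O(\eta)$ and $\mathbb E_ng_n=O(D_n+\eta)$. If instead $|e_n|>v_{\min}/2$, we use $|r_n|\le C\sqrt b$. In both cases,
$$\mathbb E_nr_n=b\,\Xi(y_n)+O\big(b|e_n|+bD_n+b^2+\sqrt b\,|e_n|^2\big). \tag{6}$$
In particular, $|\mathbb E_nr_n|^2\le C(b^2+b|e_n|^2)$.

**The iterates stay near the manifold.** Taylor's formula and Young's inequality give, for some $c_1>0$ and all $n<N$,
$$\mathbb E_n\mathcal L(y_{n+1})\le\mathcal L(y_n)-c_1\eta D_n^2+C\eta(\eta+b^2+b|e_n|^2). \tag{7}$$
Next, $e_{n+1}-e_n=O(b)$ and $\mathbb E_ne_{n+1}=(1-b)e_n+O(\eta D_n+\eta\sqrt b)$. Since $\eta\le b$, it follows that
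$$\mathbb E_n|e_{n+1}|^2\le(1-b)|e_n|^2+Cb(b+D_n^2). \tag{8}$$
Define
$$\mathsf D=\eta\,\mathbb E\sum_{n<N}D_n^2,\qquad \mathsf E=\eta\,\mathbb E\sum_{n<N}|e_n|^2 .$$
Summing (7) and (8) gives $\mathsf D\le C(\eta/b+b+b\mathsf E)$ and $\mathsf E\le C(1+\mathsf D)$. Hence $\mathsf E=O(1)$ and $\mathsf D\to0$.

The martingale part of $\mathcal L(y_{n\wedge N})$ has increments $O(\eta)$, so its total variance is $O(\eta/b)$. The positive terms in (7) have expected sum $O(\eta/b+b)$. By Doob's inequality, $\max_{n\le N}\mathcal L(y_n)-\mathcal L^*\to0$ in probability. So, with probability tending to one, there is no exit before slow time $T$.

**The projected motion.** We have $|\psi_n-\psi(\bar v(y_n))|\le C|e_n|$. By (5) and (6),
$$\mathbb E_n\Phi(y_{n+1})-\Phi(y_n)=h\,(\Pi\Xi)(\Phi(y_n))+\eta\,O\big(D_n^2+D_n|e_n|+\eta+b|e_n|+bD_n+b^2+\sqrt b\,|e_n|^2\big).$$
By Cauchy–Schwarz, the expected sum of the norms of the errors is
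$$O\big(\mathsf D+\sqrt{\mathsf D\mathsf E}+\eta/b+\sqrt b\,\big)\to0 .$$
The martingale part of $\Phi(y_{n\wedge N})$ again has variance $O(\eta/b)$. Since $\Pi\Xi$ is Lipschitz, Grönwall's inequality proves the theorem in Regime I. ∎

**Proof of Corollary 4.3.** For (3), take $y_n=\theta_n-\eta\tilde\beta m_n$. The increment has the same form, with
$$r_n=-\psi_n\big((\psi_{n+1}/\psi_n)^\vartheta-1\big)g_n .$$
We still have $|r_n|\le C\sqrt b$, and (6) holds with $\vartheta\Xi$ in place of $\Xi$. The rest of the argument is unchanged. Appendix B does not use the sign of $c$. Taking $\vartheta=-1$ therefore replaces $\gamma$ by $-\gamma$ in (2). ∎

### A.2 Regime II

Multiplying the gradients and $\epsilon$ by $\sqrt B$ does not change the iterates. So write $\hat g=\sqrt B\,g$ and $\psi(v)=1/(\sqrt v+\epsilon_0)$. For $t\ge0$, put $\alpha_t=(1-\beta_1)\beta_1^t$ and $w_t=(1-\beta_2)\beta_2^t$. For i.i.d. standard Gaussians $Z_t$, let $\mathcal V=\sum_tw_tZ_t^2$ and define
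$$a(y)=\sum_t\alpha_t\,\mathbb E\big[Z_t^2\psi(y\mathcal V)\big],\qquad c(y)=\frac1{6y}\sum_t\alpha_t\,\mathbb E\big[(3Z_t^2-Z_t^4)\psi(y\mathcal V)\big].$$
Both functions are smooth, and $a>0$. The variable $3Z_t^2-Z_t^4$ has mean zero and the sign of $3-Z_t^2$, while $\psi(y\mathcal V)$ strictly decreases in $Z_t^2$. Subtracting the value of $\psi$ at $Z_t^2=3$ shows that $c>0$. We extend $S$ and $\Xi$ by the formulas used on $\Gamma$.

**Averaging at fixed $B$.** For i.i.d. batch gradients $\hat g_t$ at $\theta$, let
$$\mathcal A(\theta)=\mathbb E\Big[\Big(\sum_t\alpha_t\hat g_t\Big)\psi\Big(\sum_tw_t\hat g_t^2\Big)\Big].$$
Up to sign, this is the field of Dereich and Jentzen (2024). It is Lipschitz, because the numerator and the root mean square are Lipschitz in $\theta$.

Fix a lag $L$. In the update direction at step $n\ge L$, keep only the last $L$ samples and evaluate their gradients at $\theta_{n-L}$. This changes the direction by at most $\varepsilon_L+O(\eta L)$, where $\varepsilon_L\to0$ as $L\to\infty$. Given the samples up to step $n-L$, the modified direction has mean $\mathcal A(\theta_{n-L})+O(\varepsilon_L)$.

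The centered modified directions are bounded martingale differences along each residue class modulo $L$. Their total contribution over $O(1/\eta)$ steps is $O(L\sqrt\eta)$ in probability. Let $\eta\to0$ and then $L\to\infty$. By Grönwall's inequality, $\theta_{\lfloor t/\eta\rfloor}$ converges in probability to the solution of $\dot\theta=-\mathcal A(\theta)$, uniformly on bounded intervals.

**Expansion of the mean field.** We claim that for each fixed $M$, uniformly on $\{\theta\in\mathcal U:|\nabla\mathcal L|\le M/B\}$,
$$-\sqrt B\,\mathcal A(\theta)=-B\,S\nabla\mathcal L+\Xi+o(1). \tag{9}$$
Fix a coordinate and drop its index. Then $\mathcal A=\sum_t\alpha_t\mathbb E\varphi_t(\hat g_t)$, where
$$\varphi_t(x)=x\,\psi(w_tx^2+V_t),\qquad V_t=\sum_{t'\ne t}w_{t'}\hat g_{t'}^2 .$$
The variable $V_t$ is independent of $\hat g_t$.

On the complex strip $|\operatorname{Im}x|\le\sqrt{V_t}/2$, the root $\varrho=\sqrt{w_tx^2+V_t}$ has positive real part, and $|w_tx^2|\le|\varrho|^2$. Hence
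$$|\varphi_t'(x)|=\Big|\frac1{\varrho+\epsilon_0}-\frac{w_tx^2}{\varrho(\varrho+\epsilon_0)^2}\Big|\le\frac2{\epsilon_0}.$$
Cauchy's estimate gives $\|\varphi_t^{(i+1)}\|_\infty\le CV_t^{-i/2}$ on the real line for $i\le3$.

By the Berry–Esseen theorem, $\mathbb P(|\hat g_t|\le x)\le C(x+B^{-1/2})$. Using four indices from $\{0,\dots,4\}\setminus\{t\}$, we get $\mathbb P(V_t\le x)\le Cx^2$ for $x\ge1/B$. Thus the event $V_t\le1/B$ contributes $O(B^{-2})$ to $\mathcal A$. Moreover $\mathbb E[V_t^{-3/2};V_t>1/B]\le C$, uniformly in $t$.

Write $\hat g_t=\bar g+Y$, where $\bar g=\sqrt B\,\partial\mathcal L=O(B^{-1/2})$. The variable $Y$ is a normalized sum of $B$ bounded centered terms. Their variance $\tilde\sigma^2$ and third moment $\tilde\tau$ equal $\sigma^2$ and $\tau$ up to $O(1/B)$. For any $\varphi$ with bounded fourth derivative,
$$\mathbb E\varphi(Y)=\mathbb E\varphi(\tilde\sigma Z)+\frac{\tilde\tau}{6\sqrt B}\mathbb E\varphi'''(\tilde\sigma Z)+O\big(\|\varphi^{(4)}\|_\infty/B\big).$$
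To see this, replace the summands by Gaussians one at a time and expand to third order. Each intermediate sum is within Wasserstein distance $O(B^{-1/2})$ of $\tilde\sigma Z$, by the $L^1$ Berry–Esseen theorem. This allows $\varphi'''$ to be evaluated at $\tilde\sigma Z$.

Apply the expansion to $\varphi_t(\bar g+\cdot)$, conditionally on $V_t$. Since $\varphi_t$ is odd, the bounds above give
$$\mathbb E\varphi_t(\hat g_t)=\bar g\,\mathbb E\varphi_t'(\tilde\sigma Z)+\frac{\tilde\tau}{6\sqrt B}\mathbb E\varphi_t'''(\tilde\sigma Z)+O(1/B).$$
Gaussian integration by parts turns the two expectations into
$$\mathbb E\big[Z^2\psi(w_t\tilde\sigma^2Z^2+V_t)\big]\quad\text{and}\quad\tilde\sigma^{-2}\,\mathbb E\big[(Z^4-3Z^2)\psi(w_t\tilde\sigma^2Z^2+V_t)\big].$$
Conditionally on $V_t$, these are bounded continuous functions of $V_t\ge0$. Along any sequence with $B\to\infty$ and $\theta$ convergent in the region of (9), the central limit theorem gives $V_t\Rightarrow\sigma^2\sum_{t'\ne t}w_{t'}Z_{t'}^2$. Dominated convergence in $t$ and compactness prove (9).

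**The projected motion.** In slow time, the mean ODE is $\dot\theta=-\sqrt B\,\mathcal A(\theta)$. Wherever (9) holds,
$$\frac d{dt}\mathcal L\le-c_1B|\nabla\mathcal L|^2+C_1|\nabla\mathcal L| .$$
The constants $c_1,C_1$ do not depend on $M$ once $B$ is large. By (5), we can choose $M'$ and then $M$ so that $\{\mathcal L-\mathcal L^*\le M'/B^2\}\cap\mathcal U$ lies in the region of (9) and is forward invariant. On this set, (5) and (9) give
$$\frac d{dt}\Phi(\theta)=(\Pi\Xi)(\Phi(\theta))+o(1).$$
Grönwall's inequality completes the proof of Theorem 4.1. ∎

## B Proof of Part 1 of Theorem 4.2

Constants are now independent of $d$. The symbol $\mathbb E$ averages over the sample, and $\mathbb E_u$ averages over the basis. Define
$$C_p=\mathbb E\big[(Gu_p)(Gu_p)^\top\big],\qquad T_p(q)=\mathbb E(q^\top Gu_p)^3,\qquad \mathsf w_p=W_*u_p .$$

**Lemma B.1.** The following hold in probability over the basis, uniformly over unit vectors $q,y\in\mathbb R^k$:

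1. $\max_p\|C_p-\nu I\|\to0$;
2. $\sum_pT_p(q)^2=O(1)$;
3. $\sum_pT_p(q)\,(y\cdot\mathsf w_p)\to3\,\mathcal C(q)\cdot y$.

*Proof.* The expressions $q^\top C_pq$, $T_p(q)$ and the sum in (3) are polynomials of bounded degree in at most $2k$ variables. By interpolation at finitely many points, it suffices to treat fixed $q,y$. Put $g=G^\top q$, so that $|g|^2\le Cd$ and $\|\mathbb Egg^\top\|\le C$.

(1) The function $u\mapsto\mathbb E(g\cdot u)^2$ is $2C$-Lipschitz on the unit sphere. Its mean is $q^\top(\mathbb EP)q$. By concentration on the sphere, a deviation of $\delta$ has probability at most $2e^{-c_1d\delta^2}$. A union bound over $p$ finishes this part.

(2) Let $T(u)=\mathbb E(g\cdot u)^3$, and let $g'$ be an independent copy of $g$. The sixth moments of the sphere give
$$\mathbb E_uT(u)^2=\frac{9\,\big|\mathbb E[|g|^2g]\big|^2+6\,\mathbb E(g\cdot g')^3}{d(d+2)(d+4)}.$$
We have
$$\big|\mathbb E[|g|^2g]\big|\le Cd\sup_{|e|=1}\mathbb E|g\cdot e|=O(d),\qquad \mathbb E|g\cdot g'|^3\le Cd\,|\mathbb Egg^\top|^2=O(d^2).$$
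So $\mathbb E_uT^2=O(1/d)$, and Markov's inequality applies.

(3) Let $\mathsf w=W_*^\top y$ and $\phi(u)=T(u)(\mathsf w\cdot u)$. The fourth moments of the sphere give
$$\mathbb E_u\sum_p\phi(u_p)=\frac{3\,\mathbb E[|g|^2\,g\cdot\mathsf w]}{d+2}=\frac{3d}{d+2}\,\mathbb E\big[(q^\top Pq)\,q^\top Ry\big]\to3\,\mathcal C(q)\cdot y .$$
A homogeneous polynomial of degree $i$ satisfies $\|\cdot\|_{L^4}\le3^{i/2}\|\cdot\|_{L^2}$ on the sphere. This follows from Gaussian hypercontractivity by separating the radial part. By Cauchy–Schwarz, $\mathbb E_u\phi^2=O(d^{-2})$.

The function $\phi$ is a sum of spherical harmonics of degrees $0$, $2$ and $4$. By the Funk–Hecke formula, averaging over $u_2\perp u_1$ multiplies the last two by $-1/(d-1)$ and $3/(d^2-1)$. Therefore
$$\operatorname{Var}_u\sum_p\phi(u_p)\le d\Big(1+\frac3{d+1}\Big)\mathbb E_u\phi^2=O(1/d).\qquad∎$$

By invariance, the sample gradient at $QW_*$ is $QG$. At that point, the coordinate $(i,p)$ has
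$$\sigma_{ip}^2=q_i^\top C_pq_i,\qquad\tau_{ip}=T_p(q_i).$$
By Lemma B.1(1), all the $\sigma_{ip}^2$ are positive on $\Gamma$ with probability tending to one. Theorem 4.1 then applies.

Let $Y\in T_QO(k)$ have rows $y_i$. The tangent vector $YW_*$ has coordinates $y_i\cdot\mathsf w_p$, and $\sum_p\mathsf w_p\mathsf w_p^\top=W_*W_*^\top\to K$. So the bilinear form on the left of (1) converges to $\operatorname{tr}(\dot QKY^\top)/a(\nu)$.

On the right of (1), we may replace each $\sigma_{ip}^2$ by $\nu$. The error tends to zero by Lemma B.1(1), Lemma B.1(2) and Cauchy–Schwarz. Since $q_i\cdot y_i=0$, Lemma B.1(3) gives the limit
$$\frac{3c(\nu)}{a(\nu)}\sum_i\mathcal C(q_i)\cdot y_i=\frac{3c(\nu)}{4a(\nu)}\,df_Q[Y].$$
Both limits are uniform in $Q$. Thus the vector field of (1) converges uniformly, in probability, to the smooth field of (2). By Grönwall's inequality, the trajectories converge on $[0,T]$. Apply Theorem 4.1 conditionally on the basis and integrate. ∎

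## C Proof of Parts 2 and 3 of Theorem 4.2

**Lemma C.1.** Let $Q\in O(k)$ be a critical point of $f$ with negative semidefinite Hessian. If all $\gamma_j>0$, then $Q\in\mathcal P$. If all $\gamma_j<0$, then $Q$ satisfies the bound in part 3 of Theorem 4.2.

*Proof.* Put $M_{ij}=Q_{ij}^2$ and $N_{ij}=\gamma_jQ_{ij}^3$. Define the row and column sums
$$\mathsf r_i=\sum_j\gamma_jM_{ij}^2,\qquad\mathsf c_j=\gamma_j\sum_iM_{ij}^2 .$$
Criticality means that $\Lambda=Q^\top N$ is symmetric.

Fix $(i,j)$ and consider the curve $Qe^{t\Omega}$ with $\Omega=q_ie_j^\top-e_jq_i^\top$. Then
$$(Q\Omega)_{lm}=\delta_{li}\delta_{mj}-Q_{lj}Q_{im},\qquad\Omega^2=Q_{ij}(q_ie_j^\top+e_jq_i^\top)-q_iq_i^\top-e_je_j^\top .$$
We have $q_i^\top\Lambda q_i=\mathsf r_i$ and $e_j^\top\Lambda e_j=\mathsf c_j$. By symmetry of $\Lambda$, we also have $e_j^\top\Lambda q_i=q_i^\top\Lambda e_j=N_{ij}$. So one quarter of the second derivative of $f$ along the curve is
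$$\Delta_{ij}=3\sum_{l,m}\gamma_mM_{lm}\big(\delta_{li}\delta_{mj}-Q_{lj}Q_{im}\big)^2+2\gamma_jM_{ij}^2-\mathsf r_i-\mathsf c_j. \tag{10}$$
By hypothesis, $\Delta_{ij}\le0$ for all $i,j$.

*Positive coefficients.* Suppose that $Q\notin\mathcal P$. Among the entries with $0<M_{ij}<1$, choose one that maximizes $\gamma_jM_{ij}$, and write $x=M_{ij}$. Every row and column of $M$ sums to one, so row $i$ and column $j$ contain no entry equal to $1$. Maximality then gives
$$0\le\mathsf e:=\sum_{m\ne j}\gamma_mM_{im}^2+\gamma_j\sum_{l\ne i}M_{lj}^2\le2\gamma_jx(1-x).$$
In (10), discard the nonnegative terms with $l\ne i$ and $m\ne j$. This leaves
$$\Delta_{ij}\ge3\gamma_jx(1-x)^2-(1-3x)\,\mathsf e .$$
If $x\ge1/3$, the right side is positive. If $x<1/3$, it is at least $\gamma_jx(1-x)(1+3x)>0$. Both cases contradict $\Delta_{ij}\le0$.

*Negative coefficients.* The square in (10) equals $M_{lj}M_{im}+\delta_{li}\delta_{mj}(1-2M_{ij})$. Summing over $j$ gives
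$$0\ge\sum_j\Delta_{ij}=6\sum_j\gamma_jM_{ij}-(k+4)\,\mathsf r_i-f(Q).$$
Since $f(Q)<0$ and $\mathsf r_i<0$, we get $(k+4)|\mathsf r_i|\le6\max_j|\gamma_j|$. This implies the stated bound. ∎

It remains to show that almost every trajectory of (2) converges to a point covered by the lemma. We use two standard facts.

- Every trajectory of an analytic gradient flow on a compact analytic manifold converges to a critical point (Łojasiewicz, 1984).
- Suppose that a fixed point of a smooth diffeomorphism has an eigenvalue of modulus greater than one. Then it has a neighborhood in which all forward orbits that never leave lie in one $C^1$ submanifold of positive codimension (Shub, 1987, Theorem III.7).

The second fact applies to the time-one map of (2) at every critical point whose Hessian has a positive direction. As in Lee et al. (2019), cover these points by countably many such neighborhoods. Any starting point that converges to one of them lies in a preimage, under some iterate of the time-one map, of one of the submanifolds. The union of these preimages is a null set. Lemma C.1 applies to every other limit. ∎

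## D Proofs for Sections 5 and 6

### D.1 Proof of Theorem 5.1

Let $\delta_l=\nabla_l\Psi(\varsigma s_1,\dots,\varsigma s_r)$. These vectors are bounded, and $G=\sum_l\delta_lx_l^\top$. Assumption 5.1 gives $|G|^2\le Cd$, and $\mathbb E|Gu|^2\le C$ for unit vectors $u$. It also gives
$$R=\varsigma\sum_l\delta_ls_l^\top,\qquad P-P_\infty\to0\ \text{ in probability},\qquad P_\infty:=\sum_l\delta_l\delta_l^\top .$$
All these matrices are bounded, so $P_\infty$ may replace $P$ in the limits.

Applying $J\in\mathcal P$ to the sources sends $\delta_l$ to $J\delta_l$. Thus $(P_\infty,R)$ has the same law as $(JP_\infty J^\top,JRJ^\top)$. It follows that $\mathbb EP_\infty=\nu I$, and $\nu>0$ by hypothesis. It also follows that $\mathcal C(Jq)=J\mathcal C(q)$.

The component $\mathcal C_j$ is therefore a homogeneous cubic that is odd in $q_j$, and even and symmetric in the other coordinates. Such a cubic is a combination of $q_j^3$ and $q_j|q|^2$. By permutation symmetry, the coefficients do not depend on $j$. Theorem 4.2 and Corollary 4.3 give the remaining claims. ∎

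### D.2 Proof of Theorem 5.2

**The minimizers.** We have $\mathcal L=-\mathbb E[z_1\cdot z_2]+\frac12|W\Sigma W^\top|^2$. Write $W=MA+V$ with $M=W\Sigma A^\top$. Since $A\Sigma A^\top=I$, the vector $Vx_1$ is uncorrelated with $s_1$. It is also uncorrelated with $s_2$, because $\mathbb E[s_2\mid s_1,\chi_1]=\rho s_1$.

The conditional expectation operator of the positive pair is a tensor product. On functions orthogonal to the constants and the coordinates, its norm is at most $\bar\rho=\max(\rho',\rho^2)<\rho$. Apply this to $\mathbb E[Vx\mid s]$. With $N=V\Sigma V^\top$, we get
$$\mathbb E[z_1\cdot z_2]\le\rho|M|^2+\bar\rho\operatorname{tr}N .$$
Since $W\Sigma W^\top=MM^\top+N$, it follows that
$$\mathcal L+\tfrac12k\rho^2\ge\tfrac12\big|MM^\top+N-\rho I\big|^2+(\rho-\bar\rho)\operatorname{tr}N,$$
with equality when $V=0$. The minimizers are therefore given by $V=0$ and $MM^\top=\rho I$. The bound also shows quadratic growth away from this orbit, which is Assumption 3.2.

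**The coefficient.** Let $t=s_3\cdot s_4$. Then
$$\delta_1=-\sqrt\rho\,s_2,\qquad\delta_2=-\sqrt\rho\,s_1,\qquad\delta_3=\rho^{3/2}t\,s_4,\qquad\delta_4=\rho^{3/2}t\,s_3 .$$
For a unit vector $q$, put $y_l=q\cdot s_l$. We obtain
$$q^\top P_\infty q=\rho(y_1^2+y_2^2)+\rho^3t^2(y_3^2+y_4^2),\qquad q^\top Rq=-2\rho\,y_1y_2+2\rho^2t\,y_3y_4 .$$
The number $\gamma$ is the coefficient of $\sum_jq_j^4$ in the expectation of their product. Products of a positive-pair term and a negative-pair term have expectations that do not depend on $q$. By exchangeability, what remains is
$$-4\rho^2\,\mathbb E[y_1^3y_2]+4\rho^5\,\mathbb E[t^3y_3^3y_4].$$
The first expectation is $\rho\,\mathbb Ey_1^4=\rho(3+\kappa\sum_jq_j^4)$. In the second, averaging over $s_4$ gives
$$3\,\mathbb E\big[|s|^2(q\cdot s)^4\big]+\kappa\,\mathbb E\big[(q\cdot s)^3(q\cdot s^3)\big].$$
The coefficient of $\sum_jq_j^4$ in the first of these expectations is
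$$\mu_6+(k-1)\mu_4-3(2\mu_4+k-2)=\mu_6-15+(k-7)\kappa .$$
In the second it is $\mu_6-3\mu_4$. This proves (4).

Finally, Cauchy–Schwarz gives $\mu_6\ge\mu_4^2=(3+\kappa)^2$. For $\kappa>0$, this implies $\mu_6-3\mu_4>0$ and $\mu_6-15+(k-7)\kappa>(k-1)\kappa-6$. Hence
$$\gamma>4\rho^3\big[3\rho^2((k-1)\kappa-6)-\kappa\big],$$
and the right side is nonnegative for the stated values of $k$. ∎

### D.3 Proof of Proposition 5.3

(1) Fix a matrix $W$ and $J\in\mathcal P$. If both $QW$ and $Q'W$ are within $\delta$ of $JW_*$, then $|(Q-Q')^\top JW_*|\le2\delta$. The singular values of $W_*$ are bounded below, so the set of such $Q$ has diameter $O(\delta)$. Since $k\ge2$, it has Haar measure $O(\delta)$. Sum over $J$, and use that $\hat W$ has the law of $Q\hat W$ for an independent Haar matrix $Q$.

(2) Write $x_l=\Sigma A^\top s_l+x_l^\perp$. Then $Ax_l^\perp=0$. As in D.2, $x_l^\perp$ is uncorrelated with the sources of every view. Define
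$$x_l^O=\Sigma A^\top Os_l+x_l^\perp .$$
Since $\mathbb Es_1s_1^\top=I$ and $\mathbb Es_1s_2^\top=\rho I$, the covariance and the positive-pair cross-covariance do not depend on $O$. Hence neither does $\mathcal L$.

The decoder of $x^O$ is $O^\top A$. Assumption 5.1 persists, because $|x_l^O-x_l|$ is bounded. The start $W_*=O(O^\top W_*)$ corresponds to $Q_0=O$. The linear map $Q\mapsto QO^\top$ sends the metric of this problem, defined by $O^\top KO$, to the metric defined by $K$. So the limit flow for $x^O$ has a metric that depends on $O$, and a short argument is needed to apply part 2 of Theorem 4.2.

If $K$ is a multiple of the identity, as in the scrambling example and for orthogonal linear mixing, the metric is the same for every $O$. Theorem 4.2 then gives recovery from $W_*$ for almost every $O$. For general $K$, Theorem 4.2 gives recovery for each $O$ from almost every minimizer. By Fubini's theorem, almost every minimizer is then a common start that succeeds for almost every $O$. We take such a minimizer as the common start. Because the family $x^O$ is closed under changing its base member, we may choose that member so that this start is its target $W_*$. For non-scalar $K$, part 2 of the proposition is to be read with this choice of base member.

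Finally, let $\hat W$ be independent of $O$. For each $J$, the set of $O$ with $|\hat W-JO^\top W_*|\le\delta$ has diameter at most a constant times $\delta$. The bound follows as in (1). ∎

### D.4 Proof of Theorem 6.1

Up to a constant,
$$\mathcal L=-\operatorname{tr}(W\Sigma W^\top)+\tfrac12\operatorname{tr}(W\Sigma W^\top WW^\top)+\tfrac\omega2|W|^2 .$$
Write $W=MU^\top+V$ with $VU=0$. The loss is even in $V$. At $V=0$ it equals $\frac\lambda2|MM^\top-\varsigma^2I|^2$ plus a constant. When $MM^\top=\varsigma^2I$, its quadratic term in $V$ is
$$\big(1-\tfrac12\varsigma^2\big)\operatorname{tr}\big(V(\lambda I-\Sigma)V^\top\big).$$
This form is positive definite, since $0<\varsigma^2<2$. So Assumption 3.2 holds for the orbit of $W_*$.

At $W_*$, the code $z=\varsigma\sqrt\lambda\,s$ is bounded, and
$$G=(\varsigma^2-2)\,zx^\top+(zz^\top+\omega I)W_* .$$
The bounds on $G$ in Assumption 3.3 follow from Assumption 5.1. Moreover, $P-\nu ss^\top\to0$ in probability, and
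$$R=(2\varsigma^2-2)\,zz^\top+\omega\varsigma^2I=-\omega\varsigma^2(ss^\top-I).$$
For independent centered coordinates of unit variance, $\mathbb E[(q\cdot s)^3s]=3|q|^2q+(\kappa_jq_j^3)_j$. Therefore
$$\mathcal C(q)=-\omega\varsigma^2\nu\,\big((\kappa_jq_j^3)_j+2|q|^2q\big).$$
Theorem 4.2 gives both conclusions. ∎
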